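# Learning without forgetting in diluted networks: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heerema and van Leeuwen proposed a learning rule "with maximal learning efficiency" for diluted networks. Each pattern is presented once, and after every presentation the linear fixed point equations of all patterns seen so far should hold. We show that their rule can fail for two patterns, and we determine, up to logarithmic factors, how many random binary patterns any local rule can learn in this way.

The network has $N$ neurons and no self-connections. Each neuron lacks on average $m$ connections, chosen at random, with $m/N$ bounded away from one. It has a memory of $bN$ words of $O(\ln N)$ bits, and at each presentation it sends the same $R$ words to all its targets. The equations must hold to within $N^{-A}$, for a fixed $A\ge 6$. For $bR\le m$ and a sufficient word length, the capacity is $N(bR/m)^{1/3}$ up to powers of $\ln N$.

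In particular, with one word per synapse and a one-word signal, any fixed positive dilution lowers the capacity from nearly $N$ to $N^{2/3+o(1)}$.

## 1. Introduction

This article concerns the price of never forgetting. A network is shown a sequence of patterns, each only once. It has to store every new pattern immediately, without disturbing the old ones.

For a fully connected network this can be done. The pseudo-inverse weights [2] admit a recursive update, going back to Greville [3], in which a neuron needs one number from each of the other neurons. Heerema and van Leeuwen [1, section 5], following Linkevich, call this *maximal learning efficiency*, and they extend the update to arbitrary diluted networks. If the extension were correct, a network with dilution $d$ would learn about $(1-d)N$ patterns in this way.

The extension is not correct, and no other local rule of finite precision comes close to that number. Our main result is that the capacity $p_*$ obeys

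$$
\frac{N}{(\ln N)^{2}}\left(\frac{bR}{m}\right)^{1/3}\;\lesssim\; p_*\;\lesssim\; N(\ln N)^{4/3}\left(\frac{bR}{m}\right)^{1/3},\qquad bR\le m. \tag{1}
$$

Here $m=dN$ is the mean number of absent connections per neuron. They are chosen at random, and $d$ is bounded away from one. The number $b$ is the memory per synapse, and $R$ is the length of the signal that a neuron emits per pattern. Both are counted in words of $C_W\ln N$ bits, with $C_W$ a sufficiently large constant. The patterns are random, and the equations are imposed to within $N^{-A}$ with $A\ge6$ fixed. Section 2 gives the definitions.

The rule of [1] uses resources of the order $b=R=1$. With those resources and fixed $d>0$, the capacity is $N^{2/3+o(1)}$. To restore a capacity proportional to $N$, the product $bR$ must be at least of order $N/(\ln N)^4$.

In section 3 we give a counterexample to the rule of [1]. In section 4 we prove the right-hand side of (1). In outline, every new pattern forces a neuron to produce a new vector orthogonal to the old patterns, and such a vector carries about $p$ bits of information on them. The neuron's own memory lasts for about $bN/p$ steps. In that time the signals of the whole network can supply about $bRN^2/p^2$ such vectors. But a space of vectors that suits the absent connections of *every* neuron needs dimension about $mp/N$. Comparing the last two numbers gives the cube root. In section 5 we construct a rule that attains the left-hand side of (1).

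Earlier results address different requirements. The rule of Diederich and Opper [4] and the energy saving rule of [1] reach the equations only by repeated presentation. Hebb's rule [5] and Storkey's rule [6] use one presentation, but aim only at the correct sign of the stability coefficients.

The closest impossibility result that we know is due to Dagan, Kur and Shamir [7]. They prove that a single processor needs quadratic memory to find an approximate null vector of a stream of random vectors. We borrow the idea that null vectors are costly to know. Their theorem does not apply to a network, which does have quadratic memory and which does solve the problem when it is undiluted. Our count of wirings adapts the method used for the minrank of random graphs [8, 9]. Our construction combines Greville's recursion with random sketching and with rebuilding in the background [10]. We know of no earlier bound showing that dilution limits exact one-shot learning by general local rules.

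The result has three restrictions. It concerns the linear equations solved in [1], and says nothing against rules that only seek positive stability coefficients. It assumes that a neuron sends the same signal to all its targets. Finally, the rule of section 5 serves to show that the bound is sharp, and is not offered as a biological mechanism.

## 2. Diluted network model

**Wiring.** Neuron $i$ receives input from a set $V_i$ with $i\notin V_i$. For $j\ne i$ we put $j\in V_i$ with probability $1-d$, independently for all ordered pairs, and we write $m=dN$. The weight vector $w_i\in\mathbb R^N$ is supported on $V_i$.

**Fixed points.** The patterns $\xi^1,\dots,\xi^p\in\{0,1\}^N$ have independent entries with a fixed mean $a\in(0,1)$. We take $p\le N$. As in [1, section 5], the thresholds equal the stability parameter $\kappa$, and we choose units with $2\kappa=1$. The fixed point equations then read $\langle w_i,\xi^\mu\rangle=\xi_i^\mu$.

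Let $w_i(t)$ be the weights after the $t$-th presentation. We call learning *maximally efficient with tolerance* $\varepsilon$ if

$$
|\langle w_i(t),\xi^\mu\rangle-\xi_i^\mu|\le\varepsilon\qquad\text{for all } i \text{ and all } \mu\le t\le p. \tag{2}
$$

**Local rules.** A single real number can hold the whole training set, so we count bits. A word has $W=\lceil C_W\ln N\rceil$ bits, where $C_W\ge1$ is a constant. For positive integers $b$ and $R$, a *$(b,R)$-rule* works as follows.

1. Each neuron has a memory of $bNW$ bits, and its weights are a function of that memory.
2. At a presentation, neuron $i$ observes $\xi_i$ and $\xi_j$ for $j\in V_i$.
3. In any number of rounds, scheduled in advance, each neuron emits $RW$ bits in total. Neuron $i$ hears the bits emitted by the neurons in $V_i$.
4. The bits a neuron emits, and its new memory, are functions of its old memory and of what it has observed and heard.

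All these functions are arbitrary. They may depend on $i$, on $t$ and on the whole wiring, and the weights need not be bounded. The rule may use shared random numbers. Since these can be fixed by averaging, it suffices to prove the impossibility result for deterministic rules. The communication resembles that of the broadcast congested clique [11], restricted to the existing connections.

This class is wider than the local rules of [1, section 6], when those are run with words of $W$ bits. There a neuron communicates only its activity, potential and threshold.

**Conventions.** "With high probability" means with probability tending to one as $N\to\infty$. Constants $c,C$ are positive and independent of $N,d,b,R,p$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed in decreasing order. The standard estimates (A1)–(A4) are stated in appendix A.

## 3. The rule proposed for diluted networks

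In our units, with $\rho_i=\xi_i-\langle w_i,\xi\rangle$, the rule of [1, section 5] is

$$
\Delta w_{ij}=\frac{\rho_i\,\rho_j}{\sum_{l\in V_i}\rho_l\,\xi_l},\qquad j\in V_i. \tag{3}
$$

Take four neurons with all connections except the self-connections, and start from zero weights. The pattern $\xi^1=(1,1,1,1)$ gives $w_{ij}=1/3$. The pattern $\xi^2=(1,1,0,0)$ then has $\rho=\frac23(1,1,-1,-1)$, and (3) yields

$$(w_{12},w_{13},w_{14})=\left(1,-\tfrac13,-\tfrac13\right).$$

The potential of neuron 1 in the first pattern is now $1/3$, below its threshold $1/2$. The first pattern is lost. Yet the two patterns are linearly independent on every $V_i$, so all the equations are solvable.

The verification in [1, appendix A] uses a vector that is orthogonal to the old patterns on $V_i$ as if it were also orthogonal to them on each $V_j$ with $j\in V_i$. This is justified when those sets coincide, but not in general. We now turn to arbitrary rules.

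## 4. A limit on the number of patterns

**Theorem 1.** *Fix $a$ and $C_W$. There is a constant $C$ with the following property. Suppose that $0<d<1$ and*

$$
CN(\ln N)^{4/3}(bR/m)^{1/3}\le p\le N. \tag{4}
$$

*Then, with high probability, the wiring is such that every $(b,R)$-rule satisfies (2) with $\varepsilon=N^{-6}$ with probability only $o(1)$. The $o(1)$ is uniform over the rules.*

Let $c_0$ be the constant in (A1), and let $C_1$ be a large constant, to be fixed below. Put

$$
t_0=\lfloor p/2\rfloor,\qquad q=\Big\lfloor\frac{c_0t_0}{4\ln N}\Big\rfloor,\qquad \delta=\frac{c_0}{32N},
$$

$$
\tau=\Big\lceil \frac{C_1bWN}{p}\Big\rceil,\qquad k=2\Big\lceil \frac{C_1RWN}{p}\Big\rceil,\qquad r=\Big\lfloor\frac{c_0\tau}4\Big\rfloor,\qquad D=kr.
$$

We have $\tau\ge C_1\ln N$ and $D\le 8C_1^2bRW^2N^2/p^2$. If $C$ in (4) is large enough in terms of $C_1$, it follows that

$$
14D\ln N\le d\,(q-1). \tag{5}
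$$

In particular $\tau=o(p)$ and $D\le N$. We call the patterns $\mu\le t_0$ *old*, and the next $\tau$ patterns *new*.

### 4.1 Null vectors and the wiring

Call a unit vector *spread* if at least $q$ of its coordinates have modulus at least $4\delta$. The first lemma is the usual net argument against sparse null vectors.

**Lemma 1.** *With high probability, every unit vector $v$ with $|\langle v,\xi^\mu\rangle|\le c_0/8$ for all old $\mu$ is spread.*

*Proof.* The unit vectors with at most $q$ non-zero coordinates have a net of mesh $c_0/(2\sqrt N)$ consisting of at most $N^{2q}\le e^{c_0t_0/2}$ unit vectors. By (A1), a given net point has overlap less than $c_0$ in modulus with all old patterns with probability at most $e^{-c_0t_0}$. Since $|\xi^\mu|\le\sqrt N$, with high probability every $v'$ with at most $q$ non-zero coordinates satisfies

$$\max_{\mu\le t_0}|\langle v',\xi^\mu\rangle|\ge c_0|v'|/2 .$$

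Suppose that $v$ as in the lemma is not spread. Delete its coordinates of modulus below $4\delta$, and call the result $v'$. Each overlap changes by at most $4\delta N=c_0/8$, and $|v'|>1/2$. The maximum above is then at most $c_0/4<c_0|v'|/2$, a contradiction. ∎

**Lemma 2.** *With high probability the wiring has the following property. For every subspace $F\subset\mathbb R^N$ of dimension at most $D$, there is a neuron $i$ such that every spread unit vector supported on $V_i\cup\{i\}$ is at distance more than $\delta$ from $F$.*

*Proof.* Suppose the property fails for $F$. We may enlarge $F$ to dimension $D$. Let the columns of $Y$ be an orthonormal basis of $F$. For every $i$ there is a spread unit vector $v_i$, supported on $V_i\cup\{i\}$, such that $|Yz_i-v_i|\le\delta$ with $z_i=Y^Tv_i$.

The $2ND$ entries of $Y,z_1,\dots,z_N$ lie in $[-1,1]$. Round them towards zero to multiples of $N^{-3}$, obtaining $\hat Y$ and $\hat z_i$. Each coordinate of $Yz_i$ changes by at most $2DN^{-3}<\delta$. Therefore the set

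$$S_i=\{j\ne i:\ |(\hat Y\hat z_i)_j|\ge2\delta\}$$

has at least $q-1$ elements and is contained in $V_i$.

There are at most $(2N^3+1)^{2ND}\le e^{7ND\ln N}$ rounded arrays. Fix one for which all $|S_i|\ge q-1$. The probability that $S_i\subset V_i$ for all $i$ is at most $(1-d)^{N(q-1)}$, which is at most $e^{-14ND\ln N}$ by (5). A union bound completes the proof. ∎

From now on we fix a wiring with this property, and a deterministic rule.

### 4.2 One neuron

Let $e_i$ be the $i$-th coordinate vector, and put

$$u_i(t)=\frac{w_i(t)-e_i}{|w_i(t)-e_i|}.$$

The denominator is at least one, because $w_{ii}=0$. So (2) implies

$$
|\langle u_i(t),\xi^\mu\rangle|\le N^{-6}\qquad(\mu\le t). \tag{6}
$$

**Lemma 3.** *Outside an event of probability at most $1/N$, condition (2) implies the following. For every $i$ there is an $r$-dimensional space $E_i$ of vectors supported on $V_i\cup\{i\}$ whose unit vectors satisfy*

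$$
|\langle v,\xi^\mu\rangle|\le\varepsilon':=2c_0^{-2}N^{-3}\qquad\text{for all old }\mu. \tag{7}
$$

*The space $E_i$ is a fixed function of the new patterns and of $w_i(t)$, $t_0\le t<t_0+\tau$.*

*Proof.* Call a time $t\in[t_0,t_0+\tau)$ good for $i$ if $|\langle u_i(t),\xi^{t+1}\rangle|\ge c_0$. The pattern $\xi^{t+1}$ is independent of the past, so by (A1) each time is good with conditional probability at least $c_0$. By Chernoff's bound, neuron $i$ has fewer than $2r$ good times with probability at most $e^{-c_0\tau/8}$. This is at most $N^{-2}$ if $C_1\ge16/c_0$.

Let $t_1<\dots<t_{2r}$ be the first good times. Let $U$ have columns $u_i(t_l)$, and let $Z$ have rows $\xi^{t_l+1}$. The matrix $ZU$ has entries of modulus at most $\sqrt N$ and diagonal entries of modulus at least $c_0$. By (6), its entries above the diagonal have modulus at most $N^{-6}$.

Let $T$ be the triangular matrix obtained by setting those entries to zero. Then $\|T-ZU\|\le N^{-5}$ and $\|T\|\le N^{3/2}$, and

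$$c_0^{2r}\le|\det T|\le\|T\|^r\,\sigma_r(T)^r .$$

Hence $\sigma_r(T)\ge c_0^2N^{-3/2}$. As $\|Z\|\le N$, we obtain $\sigma_r(U)\ge\frac12c_0^2N^{-5/2}$.

Let $E_i$ be spanned by the $r$ leading left singular vectors of $U$. A unit vector of $E_i$ has the form $Uz$ with $|z|\le2c_0^{-2}N^{5/2}$. By (6), its overlap with an old pattern is at most $|z|\sqrt{2r}\,N^{-6}\le\varepsilon'$. ∎

### 4.3 Several neurons

Assume (2) and the conclusions of Lemmas 1 and 3. Then all unit vectors of all the spaces $E_i$ are spread.

Apply Lemma 2 successively to $F=\{0\}$, $F=E_{i_1}$, $F=E_{i_1}+E_{i_2}$, and so on. This gives neurons $i_1,\dots,i_k$ such that every unit vector of $E_{i_l}$ is at distance more than $\delta$ from the sum of the preceding spaces.

Let $Y$ be the $N\times D$ matrix that lists orthonormal bases of $E_{i_1},\dots,E_{i_k}$, chosen by a fixed convention. Subtracting from a column any combination of earlier columns of the same block leaves a vector of that block of length at least one. So each column is at distance at least $\delta$ from the span of all earlier columns. Together with (7), this gives

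$$
\prod_{l=1}^{D}\sigma_l(Y)\ge\delta^{D},\qquad \|Y^T\xi^\mu\|_\infty\le\varepsilon'\quad\text{for all old }\mu. \tag{8}
$$

*A fixed matrix is unlikely to satisfy (8).* Let $Y$ be deterministic, with unit columns, and suppose it obeys the first inequality. Put $h=D/2$, which is an integer because $k$ is even. The squared singular values sum to $2h$, so the $h$ largest singular values have product at most $2^{h/2}$. It follows that $\sigma_h(Y)\ge\delta^2/\sqrt2$.

Let $\Pi$ project on the $h$ leading left singular vectors. Then $\|Y^T\xi\|_\infty\le\varepsilon'$ implies

$$|\Pi\xi|\le 2\sqrt h\,\varepsilon'/\delta^2=O(\sqrt h/N).$$

By (A2), a random pattern satisfies this with probability at most $2e^{-ch}$. The old patterns are independent, so (8) has probability at most

$$
(2e^{-ch})^{t_0}\le e^{-c_2k\tau p} \tag{9}
$$

for large $N$, where $c_2>0$ depends only on $a$.

*The rule can produce only few matrices.* Condition on the new patterns. The matrix $Y$ is then determined by three things:

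- the indices $i_1,\dots,i_k$;
- the memories of these $k$ neurons at time $t_0$;
- all bits emitted in the network during the next $\tau$ presentations.

Indeed, these data determine the later memories of the $k$ neurons, hence their weights, hence their spaces $E_i$. By the definitions of $\tau$ and $k$, the number of possible data is at most

$$
N^k\,2^{kbWN+\tau RWN}\le e^{2kbWN+\tau RWN}\le e^{3k\tau p/C_1}. \tag{10}
$$

This list of candidates for $Y$ does not depend on the old patterns, which are independent of the new ones. Choose $C_1=\max(6/c_2,\,16/c_0)$. By (9) and (10), the probability that some candidate satisfies (8) is at most $e^{-c_2k\tau p/2}$.

Adding the exceptional probabilities in Lemmas 1 and 3, we find that (2) has probability $o(1)$, uniformly over the rules. This proves Theorem 1. ∎

## 5. A rule that reaches the limit

**Theorem 2.** *Fix $a$, $d_0<1$ and $A>0$. There is a constant $C_W$ with the following property. Suppose that $d\le d_0$ and $bR\le m$, and let*

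$$p=\big\lfloor N(bR/m)^{1/3}/(\ln N)^2\big\rfloor .$$

*Then, with high probability, the wiring admits a $(b,R)$-rule that satisfies (2) with $\varepsilon=N^{-A}$ with high probability.*

All neurons will take their weights from a common *core*, the neurons $1,\dots,n$. Each neuron computes the weights it would have if it were connected to the whole core. It then cancels the weights on its absent connections, using null vectors that the network broadcasts. This takes time, so the most recent patterns are treated separately.

We describe the rule in exact arithmetic. Appendix B shows that numbers of $O(\ln N)$ bits suffice. It is enough to use $O(bN)$ stored numbers per neuron and $O(R)$ emitted numbers per presentation, since constant factors can be absorbed in $C_W$. Below, "poly" denotes a bound $N^C$ whose exponent does not depend on $A$ or on the precision.

Put $\lambda=(m/bR)^{1/3}\ge1$. The symbols $\tau$ and $D$ are defined anew:

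$$
n=C_2p,\quad \ell=\lceil C_2\ln N\rceil,\quad g=\Big\lfloor\frac N{\ell n}\Big\rfloor,\quad \tau=\Big\lfloor\frac{bN}n\Big\rfloor,\quad D=\lceil bR\lambda^2(\ln N)^{3/2}\rceil,\quad L=\lceil C_3\ln N\rceil .
$$

Here $C_2$ is a large integer depending on $a$ and $d_0$, and $C_3$ depends also on $A$. We have $g\ge c\lambda\ln N$ and $\tau\ge cb\lambda(\ln N)^2$. So, for large $N$,

$$
Rg\tau\ge 8\tau+LD. \tag{11}
$$

In this section patterns are restricted to the core. Let $X$ be the $p\times n$ matrix with the patterns as rows, and let $X_t$ consist of its first $t$ rows. For a given neuron $i$, let $V$ be the part of the core that lies in $V_i$, and let $M$ be the rest of the core. Write $X_V$ and $X_M$ for the corresponding sets of columns, and $y^\mu=\xi^\mu_i$.

The mean of $|M|$ is at most $dn+1=o(D)$. By Chernoff's bound, with high probability $|M|\le D/16$ and $|V|\ge(1-d_0)n/2$ for every neuron. By (A4), if $C_2$ is large, then with high probability every neuron has

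$$
X_VX_V^T\succeq I,\qquad X_VX_V^T\succeq c_1XX^T,\qquad c_1=(1-d_0)/8. \tag{12}
$$

These inequalities also hold for the first $t$ patterns, by restriction to principal submatrices.

### 5.1 Reaching every neuron

Form $gn$ disjoint teams of $\ell$ neurons, and assign $g$ teams to each core neuron. Given neurons $i,j$ and a team, the probability that no member both hears $j$ and is heard by $i$ is at most

$$\big(1-(1-d_0)^2\big)^{\ell-2}\le N^{-4}.$$

So with high probability such a member exists for all $i$, $j$ and all teams.

In the first round of a presentation, the members of the teams of $j$ that observe $\xi_j$ repeat it. Every neuron now knows the pattern on the whole core. In later rounds all members of a team emit the same number, so every neuron hears every team.

### 5.2 The undiluted solution

Let $Q_t$ be the orthogonal projector on the null space of $X_t$. Let $\tilde w_t$ be the least-norm solution of $X_t\tilde w=(y^1,\dots,y^t)^T$. Starting from $Q_0=I$ and $\tilde w_0=0$, Greville's recursion reads

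$$
\rho=Q_{t-1}\xi^t,\qquad Q_t=Q_{t-1}-\frac{\rho\rho^T}{\langle\rho,\xi^t\rangle},\qquad \tilde w_t=\tilde w_{t-1}+\frac{y^t-\langle\tilde w_{t-1},\xi^t\rangle}{\langle\rho,\xi^t\rangle}\,\rho. \tag{13}
$$

The members of the teams of $j$ keep row $j$ of $Q_t$, and emit $\rho_j$ in the second round. They can then update their row, and every neuron can update its own $\tilde w_t$. By (12), $|\tilde w_t|\le\sqrt p$.

Every neuron also keeps the last $2\tau$ patterns and its own activities in them. For $t\le\tau$ it uses these to solve its equations directly on $V$, which is possible by (12). So we may assume $\tau\le p$.

### 5.3 Cancelling the absent connections

The rule contains two independent Gaussian matrices, common to all neurons. The matrix $\Gamma$ is $n\times D$, with independent entries of variance $1/D$. The matrix $\Gamma'$ is $n\times8\tau$, with independent entries of variance one. With high probability both have norm at most poly.

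At each time $T$ that is a multiple of $\tau$, the neurons save copies of their rows of $Q=Q_T$ and of $\tilde w=\tilde w_T$. Put

$$U=Q\Gamma,\qquad U'=Q\Gamma'.$$

The teams of $j$ can compute row $j$ of both matrices. In one round the teams can therefore broadcast $g$ columns, and we use $R$ such rounds per presentation. By (11), during the next $\tau$ presentations they can broadcast $U'$ once and then $U$ a total of $L$ times.

Let $\Pi_M$ be the coordinate projector on $M$, and put

$$S=I-\tfrac14UU^T\Pi_M,\qquad H=S^L .$$

A neuron can apply $S$ to a stored vector $v$ during one broadcast of $U$. It accumulates $u\langle u,\Pi_Mv\rangle$ over the columns $u$ as they arrive. By time $T+\tau$ it has thus computed $H\tilde w$ and $HU'$, using $O(\tau n+N)=O(bN)$ stored numbers.

We claim that, with high probability, for all neurons and all $T$,

$$
X_TH=X_T,\qquad Hv=v\ \text{ if }\ \Pi_Mv=0,\qquad \|\Pi_MS^l\|\le(1-c_1/16)^l,\qquad \|S^l\|\le\text{poly}, \tag{14}
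$$

where the last two bounds hold for every $l\ge0$.

The first statement follows from $X_TU=0$, and the second from the definition of $S$.

For the third, take all matrices $X$ with their first $T$ rows. The principal submatrix of $Q$ on $M$ is

$$Q_{MM}=I-X_M^T(XX^T)^{-1}X_M .$$

By (12), $X_MX_M^T\preceq(1-c_1)XX^T$, so $c_1I\preceq Q_{MM}\preceq I$.

Given the patterns, the rows $U_M$ of $U$ are distributed as $Q_{MM}^{1/2}G$, where $G$ is an $|M|\times D$ Gaussian matrix with entries of variance $1/D$. By (A3), the singular values of $G$ lie in $[1/2,3/2]$, except with probability $2e^{-D/32}$. This is small enough for a union bound over the neurons and the times $T$. The eigenvalues of $U_MU_M^T$ therefore lie in $[c_1/4,9/4]$. On the coordinates in $M$, the map $S$ acts as $I-\frac14U_MU_M^T$, which proves the third statement.

The fourth follows from the third and the identity

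$$S^l=I-\tfrac14UU^T\sum_{l'<l}\Pi_MS^{l'} .$$

### 5.4 The recent patterns

Let $T+\tau<t\le T+2\tau$. Let $Z$ have the rows $\xi^{T+1},\dots,\xi^t$, and let $y_Z$ list the neuron's activities in these patterns. Both are in its memory. The neuron takes the least-norm solution $z$ of

$$
(ZHU')\,z=y_Z-ZH\tilde w, \tag{15}
$$

and sets

$$
w_i(t)=(I-\Pi_M)\,v,\qquad v=H\tilde w+HU'z. \tag{16}
$$

These weights are supported on $V\subset V_i$.

We first check that (15) is well conditioned. By (12), for every vector $x$ there is a vector $v'$ supported on $V$ with

$$X_Tv'=0,\qquad Zv'=x,\qquad |v'|\le|x|.$$

It satisfies $Qv'=v'$ and $Hv'=v'$. So $B=ZHQ$ has a right inverse of norm at most one, that is, $BB^T\succeq I$.

The matrix $B$ is independent of $\Gamma'$. Hence $ZHU'=B\Gamma'$ is distributed as $(BB^T)^{1/2}G'$, where $G'$ is a standard Gaussian matrix with at most $2\tau$ rows and with $8\tau$ columns. By (A3) its smallest singular value is at least one, except with probability $2e^{-c\tau}$. Since $\tau\ge c(\ln N)^2$, this holds with high probability for all $i$ and $t$. Thus (15) is solvable and $|z|\le\text{poly}$.

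The vector $v$ satisfies the equations of the patterns $T+1,\dots,t$, by (15). It satisfies those of the first $T$ patterns because $X_TH=X_T$ and $X_TU'=0$. Passing from $v$ to $w_i(t)$ changes each equation by at most

$$\sqrt n\,|\Pi_Mv|\le\text{poly}\cdot(1-c_1/16)^L .$$

This is at most $\frac12N^{-A}$ if $C_3$ is large. Appendix B bounds the rounding errors by the same amount.

Finally, the total failure probability over the wiring, the patterns, $\Gamma$ and $\Gamma'$ is $o(1)$. By averaging, for all wirings outside a set of probability $o(1)$, we can fix $\Gamma$ and $\Gamma'$ so that the rule succeeds with high probability. This proves Theorem 2. ∎

## 6. Summary

The rule with maximal learning efficiency does not carry over from fully connected to diluted networks. For random patterns, random dilution bounded away from one, and tolerance $N^{-A}$ with fixed $A\ge6$, Theorems 1 and 2 give the capacity of local rules as $N(bR/m)^{1/3}$, up to logarithmic factors, when $bR\le m$ and words are a sufficiently large multiple of $\ln N$ bits. Synaptic memory and signal length enter only through their product.

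Heerema and van Leeuwen set maximal learning efficiency aside on biological grounds, in favour of repeated presentation. Theorem 1 supplies a mathematical reason for that choice. At fixed positive dilution, with a bounded number of words per synapse and per signal, no local rule keeps the equations of more than $N^{2/3+o(1)}$ patterns satisfied throughout a single pass.

We have not determined the power of the logarithm in (1), or the largest tolerance for which Theorem 1 remains true.

## Appendix A. Probabilistic estimates

**(A1)** There is $c_0=c_0(a)\in(0,1)$ such that $\Pr(|\langle v,\xi\rangle|\ge c_0)\ge c_0$ for every unit vector $v$.

To see this, let $s$ be the mean of $\langle v,\xi\rangle$. Its second moment is $s^2+a(1-a)$, and its fourth moment is at most $8(s^4+4)$. The Paley–Zygmund inequality gives the claim.

**(A2)** Let $\Pi$ be an orthogonal projector of rank $h$. Then

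$$\Pr\Big(|\Pi\xi|<\tfrac12\sqrt{a(1-a)h}\Big)\le2e^{-ch},\qquad c=c(a).$$

This is the small ball inequality of [12, Corollary 2.4], applied to the centred and normalized pattern. That inequality permits an arbitrary centre for the ball.

**(A3)** The singular values of a $u\times v$ standard Gaussian matrix with $u\le v$ lie within $\sqrt u+x$ of $\sqrt v$, with probability at least $1-2e^{-x^2/2}$ [13, Corollary 5.35].

**(A4)** Put $\Sigma=a(1-a)I+a^2\mathbf 1\mathbf 1^T$, a $p\times p$ matrix. For a fixed set $J$ of at least $C(a)p$ columns,

$$\tfrac12|J|\,\Sigma\preceq X_JX_J^T\preceq2|J|\,\Sigma$$

with probability at least $1-2e^{-c|J|}$.

Indeed, the columns $x$ of $X$ are independent, and $\Sigma^{-1/2}x$ is isotropic with sub-Gaussian norm bounded in terms of $a$. So [13, Theorem 5.39] applies. Taking $J=V$, and then $J$ equal to the whole core, gives (12).

## Appendix B. Rounding

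Round every stored or emitted number to a multiple of $\nu$. We work on the high-probability events of section 5, and show that all errors are at most $\text{poly}\cdot\nu$ when $\nu$ is a sufficiently small inverse power of $N$.

**The recursion (13).** Let $F_t$ be the map $(Q_{t-1},\tilde w_{t-1})\mapsto(Q_t,\tilde w_t)$, defined by (13) for general symmetric matrices. Let $Z$ have the rows $\xi^{s+1},\dots,\xi^t$. Whenever $ZQZ^T$ is positive definite, block Gaussian elimination gives

$$
F_t\circ\dots\circ F_{s+1}(Q,w)=\Big(Q-QZ^T(ZQZ^T)^{-1}ZQ,\ \ w+QZ^T(ZQZ^T)^{-1}(y_Z-Zw)\Big).
$$

At $Q=Q_s$, the matrix $ZQZ^T$ is a Schur complement of $X_tX_t^T\succeq I$, and so is itself $\succeq I$. Since $\|Z\|\le N$, it remains $\succeq\frac12I$ in the ball of radius $N^{-3}$ about $(Q_s,\tilde w_s)$. In that ball the composite map therefore has Lipschitz constant poly, uniformly in $s$ and $t$.

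The computed matrix stays symmetric, because all rows are updated with the same rounded vector $\rho$. Inside the ball, one computed step differs from $F_s$ by at most $\text{poly}\cdot\nu$. Write the error at time $t$ as the telescoping sum of these one-step errors, each propagated by the exact composite map. By induction on $t$, the computation stays inside the balls and its error is at most $\text{poly}\cdot\nu$.

**The remaining steps.** The broadcast matrices $U$ and $U'$ inherit errors of at most $\text{poly}\cdot\nu$. One pass through $U$ applies $S$ to a vector $v$ with error at most $\text{poly}\cdot\nu\,(1+|v|)$. All powers of $S$ have norm at most poly, by (14). By induction on the passes, $H\tilde w$ and $HU'$ are computed with error at most $\text{poly}\cdot\nu$.

The matrix in (15) has norm at most poly and smallest singular value at least one. Its least-norm solution, and hence the weights (16), also have error at most $\text{poly}\cdot\nu$.

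Taking $\nu=N^{-A-C}$ with $C$ large makes the resulting error in (2) at most $\frac12N^{-A}$. All numbers have modulus at most poly, so each occupies $O(\ln N)$ bits. Outside the events of section 5, overflows may be handled arbitrarily.
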